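# Deterministic Sliding Window Sketches for Order-Invariant Statistics Might as Well Be Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sliding window can be summarized by a sample, which consists of actual input items, or by a sketch such as Frequent Directions, which may store anything. We show that deterministic sketches are never much more powerful than samples. The results apply to every *statistic*, that is, every function from all multisets over a finite alphabet to a metric space. No additivity or monotonicity is assumed. Windows are time-based and hold at most $N$ items. We count memory and do not bound running time.

First, a deterministic window algorithm with $S\ge\log N$ bits and error $\eta$ can be turned into one that maintains an unbiased weighted sample of $O(S\log N)$ items, with error $O(\eta\log N)$.

Second, one rule with independent coins is universal: keep an item while it matters, and then double it or drop it at random. If a statistic has deterministic window algorithms with space polynomial in the item length, $1/\varepsilon$ and $\log N$, this rule maintains a fully mergeable sample of polynomial size. For functions of $A^TA$, where $A$ is a matrix of integer rows, randomized window algorithms already imply this.

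Third, deterministic streaming algorithms with such polynomial space can always be made fully mergeable. The last two conversions use the given algorithms at an error inversely polynomial in their space, and we prove that this is necessary for mergeability.

## 1. INTRODUCTION

Many large data sets arrive as a stream of rows of a matrix $A$, of which only the recent rows are of interest. Wei et al. [20] introduced matrix sketching over sliding windows. They showed that $A^TA$ is cheap to maintain exactly over a whole stream but needs linear space over a window. They then gave three ways to approximate it: sampling rows, converting a *mergeable* streaming sketch, and converting an arbitrary streaming sketch.

In their comparison, sampling is the baseline. It is the only one of the three that is *interpretable*, meaning that the output consists of rows of $A$. Mergeability appears as a special property that a sketch may or may not have. This paper asks whether either distinction is real. Can a window sketch do something that no sample can? Is there a sketch with no mergeable counterpart?

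**Motivations.** For streams with deletions, Li, Nguyen and Woodruff [17] showed that algorithms may be assumed to be linear sketches, provided that they work on very long streams. Such a theorem says where to look for algorithms and what a lower bound has to rule out. Linear sketches cannot play this role for windows, because even a single sum cannot be maintained exactly in small space [10]. We show that, for deterministic algorithms, samples play it.

The difficulty is that a general statistic is not a sum over items. A sampler with little memory makes a great many local decisions. For a sum, their errors cancel or average out. For a general statistic, the triangle inequality only says that they add up.

**A concrete application: statistics of a matrix.** PCA, least squares and many change detection scores depend on the window only through $A^TA$. Take any function $\varphi(A^TA)$ of integer rows with squared norm at most $R$, and any metric on its values. Suppose that some algorithm, possibly randomized, approximates it over windows in $\mathrm{poly}(d,1/\varepsilon,\log NR)$ bits. Then, by Corollary 6.1, $\varphi(B^TB)$ approximates it too, where $B$ consists of polynomially many rescaled rows chosen by one fixed sampling rule. So, up to polynomial factors, such a function can be tracked over windows exactly when row sampling tracks it.

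**Terminologies and notations.** Items come from a finite alphabet $\Sigma$. For multisets $x,y$ we write $x+y$ for the union with multiplicities, $|x|$ for the size, and $x\le y$ for inclusion. A *statistic* is a function $f$ from all finite multisets to a metric space with distance $\rho$. Infinite distances are allowed. An answer has *error* $\varepsilon$ if it is within distance $\varepsilon$ of $f(x)$.

For example, the covariance error of [20] is controlled by $f(A)=(A^TA/\|A\|_F^2,\ \ln\|A\|_F^2)$, with the spectral norm on the first component. Spectral approximation is $f(A)=A^TA$ with
$$\rho(G,G')=\inf\{\delta: e^{-\delta}G\preceq G'\preceq e^{\delta}G\}.$$

A *weighted subset* of $x$ is a multiset $x'$ obtained by giving positive integer weights to some items of $x$. Its error is $\rho(f(x),f(x'))$. For matrices, weight $w$ means scaling a row by $\sqrt w$.

**Problem definition.** Items carry integer timestamps, and several items may share one. At time $t$, the window of length $\Delta$ contains the items with timestamps in $(t-\Delta,t]$. Every window holds at most $N$ items. Throughout, logarithms are binary,
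$$L=4N,\qquad \lambda=\lceil\log L\rceil .$$
The algorithms that we convert must handle windows with up to $L$ items.

An algorithm sees the clock. Its space is the number of bits it keeps between updates, and its computation is unrestricted. A randomized algorithm has free random bits and must be correct with probability $2/3$ for each fixed stream and query time. A summary is *fully mergeable* [1] if two summaries can be combined into one for the union, with size and error bounds that hold after any tree of merges.

For a family of statistics with size parameter $n$ and $\log|\Sigma|\le\mathrm{poly}(n)$, a *scheme* provides for all $\varepsilon,N,\Delta$ an algorithm with error $\varepsilon$ and space $\mathrm{poly}(n,1/\varepsilon,\log N\Delta)$.

**Our contributions.** We give three conversions, summarized in Table 1.

- *Collision sampling* turns a single deterministic window algorithm into an unbiased sampler. The number of stored items exceeds the original number of bits by a factor $O(\log N)$, and the error grows by the same factor.
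- *The universal sampling rule* uses independent fair coins and stores only the sample. It is fully mergeable and accepts items out of order. It has polynomial size for every statistic with a deterministic window scheme. A randomized scheme suffices for functions of $A^TA$ and for the composable statistics of Section 4.
- *The logarithmic method* turns any deterministic streaming scheme, or even a deterministic two-party one-way scheme, into a deterministic and fully mergeable weighted subset.

| Method | Starts from a deterministic | Error required of it | Items stored | Coins | Mergeable |
|---|---|---|---|---|---|
| Theorem 5.1 | window or streaming algorithm | $\Theta(\varepsilon/\log N)$ | $O(S'\log N)$ | optional | no |
| Theorem 6.1 | window algorithm | $\Theta(\varepsilon/(S^4\log^2N))$ | $O(S'\log N)$ | independent | yes |
| Theorem 7.1 | one-way protocol | $\Theta(\varepsilon/(S\log N))$ | $O(S'\log^2N)$ | none | yes |

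*Table 1: Conversions for target error $\varepsilon$. $S'$ is the space of the given algorithm at the listed error, and $S$ is its space at error $\Theta(\varepsilon/\log^2N)$. Both are taken to be at least $\log N$. In the second row they are also taken to be at least the inverse of their error, and the failure probability is constant.*

The much smaller error in the last two rows cannot be avoided. Theorem 4.1 gives a statistic with a deterministic window algorithm of $S=\mathrm{polylog}\,N$ bits and error $O(\log N/S)$, for which every mergeable summary with error $1/4$ needs $N/\mathrm{polylog}\,N$ bits.

Some restriction on randomized algorithms is also needed. The number of distinct items has a randomized window scheme [10], but no small weighted subset preserves it. Finally, our results are structural. They do not improve specialized bounds, such as those of [21] for covariance error.

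## 2. RELATED WORK

To our knowledge, no earlier result converts arbitrary window algorithms into samplers. Three lines of work are relevant.

**Normal forms for streaming algorithms.** Besides [17], whose title ours echoes, Kallaugher and Price [13] study when turnstile algorithms are equivalent to linear sketches. The closest result to ours is due to Feldman et al. [11]. They make a deterministic streaming algorithm mergeable when it computes a total symmetric function *exactly*. This covers an approximation algorithm only if it exactly computes some other symmetric function. They also show that the statement fails for general problems with several valid answers. Corollary 7.1 proves it for all approximation schemes of statistics, and Theorem 4.1 refutes it for single approximation algorithms.

**Sliding window algorithms.** Exponential histograms [10], smooth histograms [7] and almost-smooth histograms [15] give sufficient conditions for window algorithms. Braverman, Ostrovsky and Roytman [8] characterize tractability within a class of sums of functions of frequencies. Yin et al. [21] improve the space bounds of [20] to an optimal number of rows. Braverman et al. [6] obtain window algorithms for several matrix problems by row sampling, building on online leverage scores [9]. We prove a general converse: window algorithms yield samplers.

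**Coresets and discrepancy.** Buffers that repeatedly halve their contents, and merge-and-reduce [5], are standard for sums [1, 14]. Repeated random resampling is standard in spectral sparsification [16]. Lemma 3.2 is Beck's pigeonhole argument for partial colorings [3]. Huang and Yi [12] relate discrepancy to the communication needed for range counting. Our chain number is a relative of the flip number [4], and we bound it by a standard INDEX reduction. The main new steps are the three arguments that stop errors from accumulating for non-additive statistics: Theorem 5.1, Lemma 6.3 and Lemma 7.1.

## 3. PRELIMINARIES

**A distance between multisets.** Two multisets should be close if no future insertions can separate them. Call $\delta\ge0$ *admissible* for $x,x'$ if $\big||x|-|x'|\big|\le\delta L$ and
$$\rho\big(f(x+y),f(x'+y)\big)\le\delta\quad\text{for all $y$ with }\max(|x+y|,|x'+y|)<(1-\delta)L .$$
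The admissible values form a closed half-line. Let $D(x,x')$ be the least one. The conditions on sizes serve only to handle the bound $L$.

**Lemma 3.1** *$D$ is a pseudometric, and for all $x,x',z$,*
$$D(x+z,x'+z)\le D(x,x').\tag{1}$$
*If $|x|\le N$ and $D(x,x')\le\varepsilon\le1/4$, then $|x'|\le2N$ and $\rho(f(x),f(x'))\le\varepsilon$.*

*Proof.* Symmetry and (1) are immediate. Let $\delta$ be admissible for $x,x'$, and $\delta'$ for $x',x''$. The size differences add. Suppose that $|x+y|$ and $|x''+y|$ are below $(1-\delta-\delta')L$. Then $|x'+y|$ is below both $(1-\delta)L$ and $(1-\delta')L$. So both guarantees apply to $y$, and $\delta+\delta'$ is admissible for $x,x''$.

For the last claim, $|x'|\le N+\varepsilon L\le2N<(1-\varepsilon)L$, so we may take $y$ empty. □

We say that $b$ is *$\eta$-negligible after* $c$ if $D(c,c+b)\le\eta$. By (1), it is then $\eta$-negligible after every $c'\ge c$.

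**Entropy and chain number.** The *entropy* $H(\eta)$ is the least integer $s$ with the following property. The multisets of size at most $L$ can be partitioned into at most $2^s$ classes, each of $D$-diameter at most $\eta$ and each containing multisets of only one size. We fix such a partition and speak of *$\eta$-classes*.

The *chain number* $K(\eta)$ is the largest $k$ for which there are multisets
$$x_1\le x_1'\le x_2\le x_2'\le\dots\le x_k'$$
with $|x_k'|\le L$ and $D(x_i,x_i')>\eta$ for all $i$. Note that $1\le K(\eta)\le L$ for $\eta<1$.

**Tokens and collisions.** A *token* is an item with a weight and, where relevant, a timestamp. It stands for that many copies of the item. We identify a set $T$ of tokens with the multiset it stands for. Thus $|T|$ is its total weight, and we write $\#T$ for its number of tokens.

**Lemma 3.2** *Let $\#T=m>6s$, and let $\sigma$ map the subsets of $T$ to at most $2^s$ values. Then there are $U,V\subseteq T$ with $\sigma(U)=\sigma(V)$ and $\#(U\setminus V)>m/8$.*

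*Proof.* Some value is taken at least $2^{m-s}$ times. By Hoeffding's inequality, a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}<2^{m-s}$ points. So two subsets with that value differ in more than $m/4$ tokens, and one of the two set differences exceeds $m/8$. □

The corresponding *move* replaces $T$ by $(T\setminus U)+V$. It drops the tokens of $U\setminus V$ and doubles those of $V\setminus U$, leaving fewer than $7m/8$ tokens. We will use that $(7/8)^6<1/2$.

**Two standard tools.** In INDEX, Alice has a uniform $k$-bit string and sends one message to Bob, who must report a uniformly chosen bit. Success probability $p\ge1/2$ requires $(1-h_2(p))k$ bits, even with public coins, where $h_2$ is the binary entropy (see [2]).

McDiarmid's inequality [19] concerns a function $g$ of $m$ fair bits that changes by at most 1 when one bit changes. It states that each of the events $g\ge\mathbb Eg+u$ and $g\le\mathbb Eg-u$ has probability at most $e^{-2u^2/m}$.

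## 4. LOWER BOUNDS

This section bounds the space of algorithms from below by the two parameters, and then limits what a conversion can achieve. The proofs are in Appendix A.

**Long chains need space.** An adversary can hide one bit in each step of a chain by choosing timestamps.

**Lemma 4.1** *Suppose that a randomized algorithm with $S$ bits has error $\eta/2$ on windows of length $L$ with at most $L$ items. Then $K(\eta)\le13S+1/\eta$.*

**High entropy needs space.** In a *one-way protocol*, Alice holds $x$ and Bob holds $y$, where $|x+y|\le L$. Bob approximates $f(x+y)$ from one message. Every streaming or window algorithm gives such a protocol.

Call $f$ *composable* if $\rho(f(x+y),f(x'+y))\le\rho(f(x),f(x'))$ for all $y$ whenever $|x|=|x'|$. Guarantees that cover all queries at once usually have this form. Examples are all ranks, all cut values and all clustering costs.

**Lemma 4.2** *We have $H(\eta)\le S+\lambda+2$ in each of the following cases.*

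*(a) $f$ has a deterministic one-way protocol with $S$ bits and error $\eta/2$.*

*(b) $f$ is composable and has a randomized one-way protocol with $S$ bits and error $\eta/4$.*

*(c) The items are rows in $\mathbb Z^d$ of squared norm at most $R$, $f$ depends only on $A^TA$, and $S=d^2\lceil\log(2LR+1)\rceil$.*

**One algorithm does not give mergeability.** In the next example, the data is split among $m$ sites, and a secret label decides which items count. Any two sites together reveal the label, but no single site knows it. A sequential algorithm therefore loses only the first site's contribution.

**Theorem 4.1** *Let $q>m\ge2$ with $q$ prime, and let $N=mq$. There is a statistic with values in $[0,1]$, over an alphabet of size $mq^2$, with the following properties.*

1. *It has a deterministic window algorithm with error $1/m$ and $O(m\log(2\Delta)+\log q)$ bits.*
2. *Every fully mergeable summary with error $1/4$ on $N$ items needs $\Omega(N/m^3)$ bits, even with public coins.*

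**Remark.** For $\Delta=L$, the algorithm has $S=O(m\log N)$ bits and error $O(\log N/S)$. Theorem 7.1 asks for error $\Theta(\varepsilon/(S\log N))$. For constant $\varepsilon$, this requirement is therefore optimal up to a factor $O(\log^2N)$.

## 5. COLLISION SAMPLING

In this section we make an arbitrary deterministic window algorithm $\mathcal A$ interpretable, using it as a black box.

### 5.1 Algorithm Description

**High level ideas.** If $\mathcal A$ has $S$ bits, then a block of $O(S)$ tokens has two very different subsets that take $\mathcal A$ to the same state. We trade one subset for the other. In the next block we look for a collision *starting from that common state*. Then everything removed, taken as one stream, is indistinguishable from everything added. Any number of trades costs no more than a single one.

**Data structure.** Cut time into epochs of length $\Delta$. We keep a structure for the current epoch and a frozen one for the previous epoch. Each has levels $\ell=0,1,\dots$. Level $\ell$ holds a buffer $T_\ell$ and a state $q_\ell$ of $\mathcal A$, initially the state in which no item has been seen. A new item enters level 0 with weight 1. Let $m=6(S+2\lambda)+1$.

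To *feed* $U\subseteq T_\ell$ means to run $\mathcal A$ from $q_\ell$, insert the copies that each token of $U$ stands for at its timestamp, and advance the simulated clock to the last timestamp in $T_\ell$.

**Algorithm 5.1** Inserting a token at level $\ell$
```
1: Append the token to T_ℓ
2: if #T_ℓ = m then
3:    For U ⊆ T_ℓ, let σ(U) = (state after feeding U, |U|, #U)
4:    Find U, V with σ(U) = σ(V) and #(U \ V) > m/8
5:    With probability 1/2, exchange U and V
6:    Set q_ℓ to the common state
7:    Drop the tokens of U \ V and double those of V \ U
8:    Move the remaining tokens, oldest first, to level ℓ+1
```

Line 4 succeeds by Lemma 3.2, since $\sigma$ takes at most $2^S(N+1)^2\le2^{S+2\lambda}$ values. Since $\#U=\#V$, more than $m/8$ tokens are dropped for either outcome of line 5. A query returns all buffered tokens whose timestamps are in the window.

### 5.2 Analysis

**Theorem 5.1** *Suppose that a deterministic algorithm with $S$ bits approximates $f$ with error $\eta$ on windows of length $\Delta$ with at most $L$ items. On windows of length $\Delta$ with at most $N$ items, Algorithm 5.1 stores $O((S+\lambda)\lambda)$ tokens and $O(\lambda)$ states of that algorithm. For every outcome of the coins, it returns a weighted subset of the window with error at most $24\lambda\eta$. Every item of the window has expected weight 1. The same holds for insertion-only streams in place of windows.*

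*Proof.* An epoch has at most $N$ items, so level $\ell$ receives at most $(7/8)^\ell N$ tokens. Level $6\lambda$ receives none, which gives the space bound. Each move either leaves a token alone or doubles or drops it with equal probability. Its expected weight therefore stays 1.

Fix a query time $t$ and an epoch. Let $\alpha_\ell$ be the stream formed by the successive sets $U$ at level $\ell$, as they are after line 5. Define $\beta_\ell$ from the sets $V$ in the same way. By induction on the blocks, both streams take $\mathcal A$ from its initial state to $q_\ell$.

Let $Y_\ell$ consist of all tokens received by level $\ell$ so far, together with those still buffered at lower levels. Then $Y_0$ is the input of the epoch and $Y_{6\lambda}$ is what we store. As timestamped multisets,
$$\alpha_\ell\le Y_\ell,\qquad Y_{\ell+1}=Y_\ell-\alpha_\ell+\beta_\ell .$$
All $Y_\ell$ have the same size, which is at most $N$.

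Restrict these multisets to the window $W$. We pass from the true window to the output in $12\lambda$ steps, one for each level of each of the two epochs. A step replaces $\alpha_\ell|_W+y$ by $\beta_\ell|_W+y$, where $|y|\le2N$.

Extend both $\alpha_\ell$ and $\beta_\ell$ by inserting all of $y$ at time $t$. The two streams have at most $3N$ items each, and $\mathcal A$ gives the same answer on them. So the step changes $f$ by at most $2\eta$.

For insertion-only streams, use a single epoch. □

Fixing the coins gives a deterministic algorithm with the same size and error.

## 6. A UNIVERSAL SAMPLING RULE

Collision sampling uses correlated coins and carries states of $\mathcal A$ along. It also works for whole streams, so it does not explain what is special about windows. We now show that window schemes imply that *independent* coins work, under a rule that depends only on $f$ and a threshold.

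### 6.1 Algorithm Description

**Data structure.** Fix a threshold $\gamma\in(0,1)$. Let $J\le\lambda$ be the least nonnegative integer with $2^J>\gamma L$. The summary consists of lists $Q_0,\dots,Q_J$, and the tokens in $Q_j$ have weight $2^j$. The *context* of a token $i\in Q_j$ is the set of other tokens in $Q_j$ whose timestamps are at least that of $i$.

**Update algorithm.** To insert an item, add it to $Q_0$ and normalize. To merge two summaries, unite their lists level by level and normalize. Ties are broken by a fixed rule.

**Algorithm 6.1** Normalization
```
1: for j = 0, ..., J-1 do
2:    while some token of Q_j is γ-negligible after its context do
3:       Remove the oldest such token from Q_j
4:       With probability 1/2, double it and add it to Q_{j+1}
5: Keep only the ⌈1/γ⌉ newest tokens of Q_J
```

We say that a token is *flipped* in lines 3 and 4.

**Query algorithm.** Given a start time $p$, return all stored tokens with timestamp at least $p$. The window length need not be known in advance. If it is known, expired tokens may be deleted.

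**Remark.** Apart from the size conditions in $D$, the rule specializes to familiar samplers. For covariance error, a row is negligible when its squared norm is an $O(\gamma)$ fraction of the total in its context. This is norm sampling, as in [20]. For spectral approximation, a row is negligible when its leverage score against newer rows is $O(\gamma)$, as in [6].

### 6.2 Analysis

Given $\varepsilon\le1/4$ and $\delta\le1/2$, set
$$\eta=\frac{\varepsilon}{5\lambda^2},\qquad \delta'=\frac{\delta}{\lambda^2},\qquad K=K(\eta),\qquad h=H(\eta)+\ln\frac2{\delta'},$$
$$M=\Big\lceil4K+8\ln\frac1{\delta'}\Big\rceil,\qquad \gamma=\frac{\eta}{2K^2hM}.$$

We use three lemmas, proved in Appendix B. The first says that low entropy forces concentration once small sets are negligible.

**Lemma 6.1** *Let $Z$ be a set of tokens with $|Z|\le L$, and let $C$ be a multiset. Suppose that every set of at most $\sqrt{h\cdot\#Z}$ tokens of $Z$ is $\eta$-negligible after $C$. Then, with probability at least $1-\delta'$, a uniformly random $U\subseteq Z$ satisfies*
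$$D(C+Z,\ C+2U)\le5\eta .$$

The second uses the chain number to isolate the few tokens that matter.

**Lemma 6.2** *Every set $Z$ of tokens with $|Z|\le L$ has a subset $Z^*$, called its core, with $\#Z^*\le2K^2h$ and the following property. With probability at least $1-(\lambda-1)\delta'$, a uniformly random $U\subseteq Z\setminus Z^*$ satisfies*
$$D(Z,\ Z^*+2U)\le5(\lambda-1)\eta .$$

The algorithm does not know the core and may flip its tokens. Moreover, the context that justified a flip may itself be flipped later. The third lemma shows that neither does harm.

Call $F\subseteq X$ *removable* if it has an ordering $i_1,i_2,\dots$ in which each $i_k$ is $\gamma$-negligible after $X\setminus\{i_1,\dots,i_k\}$. Deleting all of a removable set may change $f$ a great deal. Flipping all of it does not.

**Lemma 6.3** *Let $X$ be a set of tokens with $|X|\le L$, and let $F\subseteq X$ be removable. With probability at least $1-\lambda\delta'$, a uniformly random $U\subseteq F$ satisfies*
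$$D\big(X,\ (X\setminus F)+2U\big)\le5\lambda\eta .$$

**Theorem 6.1** *For every statistic, Algorithm 6.1 with the above threshold stores at most $\lambda K(\gamma)+\lceil1/\gamma\rceil$ tokens. Fix the timestamped input, the tree of insertions and merges, and a start time $p$, all independently of the coins. If at most $N$ items have timestamp at least $p$, then the query returns a weighted subset of them that has error at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* We first bound the size. Consider $Q_j$ after normalization, where $j<J$. Its oldest token is not $\gamma$-negligible after the others, although its weight is at most $\gamma L$. By the definition of $D$, this forces $|Q_j|<L$.

List the tokens of $Q_j$ from newest to oldest. The predecessors of each token lie in its context, so it is not $\gamma$-negligible after them. The prefixes of the list thus form a chain, and $\#Q_j\le K(\gamma)$.

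For the error, give every input item one coin for each level. Execute the merge tree in a fixed sequential order. Everything that happens inside the lists of level $j$ is determined by the coins of lower levels.

Let $X_j$ be the set of tokens with timestamp at least $p$ that ever enter level $j$. Let $F_j\subseteq X_j$ be those flipped there. When a token of $F_j$ is flipped, its context consists of tokens of $X_j$ that have not yet been flipped. So $F_j$ is removable, in the order of the flips. Given the coins of lower levels, the survivors form a uniformly random $U_j\subseteq F_j$, and $X_{j+1}=2U_j$.

Put
$$Y_j=X_j+\sum_{k<j}(X_k\setminus F_k).$$
Then $Y_0$ is the true window. Call step $j$ *good* if $D(Y_j,Y_{j+1})\le5\lambda\eta$. If all steps before $j$ are good, then $D(Y_0,Y_j)\le\varepsilon$, so $|X_j|\le2N$ by Lemma 3.1. By Lemma 6.3 and (1), step $j$ is then good with conditional probability at least $1-\lambda\delta'$.

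Hence $D(Y_0,Y_J)\le5\lambda^2\eta=\varepsilon$ with probability at least $1-\delta$. In that case $|X_J|\le2N$, so $\#X_J<1/\gamma$, and line 5 discards no token of $X_J$. The output is then $Y_J$, and Lemma 3.1 bounds its error. □

**Corollary 6.1** *Let $f$ have a window scheme. Suppose that one of the following holds:*

- *the scheme is deterministic;*
- *$f$ is composable;*
- *$f$ is a function of $A^TA$ on integer rows, with $d$ and $\log R$ at most $\mathrm{poly}(n)$.*

*Then Algorithm 6.1 is a fully mergeable window sampler for $f$ that stores $\mathrm{poly}(n,1/\varepsilon,\log(N/\delta))$ items.*

*Proof.* By Lemmas 4.1 and 4.2, $K(\theta)$ and $H(\theta)$ are $\mathrm{poly}(n,1/\theta,\log N)$ for every $\theta$. Taking $\theta=\eta$ bounds $1/\gamma$. Taking $\theta=\gamma$ then bounds the size. □

Conversely, a sampler of this size is itself a window scheme. For the last two classes, the existence of any randomized window scheme is therefore equivalent to the success of this one rule at polynomial size.

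## 7. THE LOGARITHMIC METHOD FOR ARBITRARY STATISTICS

This section needs no bound on the chain number. Lemma 7.1 and Theorem 7.1 hold for every pseudometric $D$ that satisfies (1), with $H$ defined from it as before.

### 7.1 Errors Do Not Accumulate

If we replace $k$ parts of a multiset, each with error $\beta$, then (1) bounds the total error by $k\beta$. In a merge tree, $k$ can be nearly $N$. The next lemma replaces $k$ by the entropy.

**Lemma 7.1** *Let $u_i,v_i$ be nonempty multisets with $|u_i|=|v_i|$ and $\sum_i|u_i|\le L$. Suppose that $D(2^ju_i,2^jv_i)\le\beta$ for all integers $j\ge0$ with $2^j|u_i|\le L$. Then, for every $\eta>0$,*
$$D\Big(\sum_iu_i,\ \sum_iv_i\Big)\le12\lambda\eta+12H(\eta)\beta .$$

*Proof.* Treat each pair $(u_i,v_i)$ as one token. For a set of weighted pairs, let $\sigma$ record the $\eta$-classes of the sums of its first and of its second components. This takes at most $2^{2H(\eta)}$ values.

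Apply moves from Lemma 3.2 until at most $12H(\eta)$ pairs remain. There are at most $L$ pairs initially, so at most $6\lambda$ moves are needed. Each move changes each of the two total sums by at most $\eta$ and preserves its size.

The remaining pairs have weights $w_i$ that are powers of two, and $\sum w_i|u_i|\le L$. Replacing $w_iu_i$ by $w_iv_i$ one pair at a time costs at most $12H(\eta)\beta$. Add $6\lambda\eta$ for each of the two sums. □

### 7.2 Algorithm Description

In this section, set
$$\eta=\frac{\varepsilon}{24\lambda^2},\qquad\gamma=\frac{\varepsilon}{144\lambda H(\eta)},\qquad m=6\lambda H(\gamma).$$

A *block of rank $k$* is a set of at most $m$ tokens with total weight $2^k$. An input item is a block of rank 0. A summary holds at most one block of each rank. Summaries are merged like binary numbers, with Algorithm 7.1 as the carry. A query returns all stored tokens.

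**Algorithm 7.1** Combining two blocks of rank $k$
```
1: Let T be the union of the two blocks
2: while #T > m do
3:    For U ⊆ T, let σ(U) list the γ-classes of 2^j·U
         for all j ≥ 0 with 2^j·|T| ≤ L
4:    Apply a move from Lemma 3.2 to T
5: Return T as a block of rank k+1
```

### 7.3 Analysis

**Theorem 7.1** *The summary is deterministic and stores at most $6\lambda^2H(\gamma)$ tokens. After any tree of merges on a multiset $x$ with $|x|\le N$, it returns a weighted subset $x'$ of $x$ with $D(x,x')\le\varepsilon$.*

*Proof.* Line 3 lists at most $\lambda$ classes, so Lemma 3.2 applies with $s=\lambda H(\gamma)$. Moves preserve total weight, and at most six are needed. The input $u$ and the output $v$ of Algorithm 7.1 therefore satisfy $D(2^ju,2^jv)\le6\gamma$ whenever $2^j|u|\le L$. There are at most $\lambda$ ranks, which gives the size.

Let $Y_k$ be the sum of all blocks of rank $k$ ever created and the final blocks of smaller rank. Then $Y_0=x$ and $Y_\lambda=x'$. Each block is either final or combined exactly once. So $Y_{k+1}$ arises from $Y_k$ by replacing disjoint inputs $u_i$ of Algorithm 7.1 by their outputs $v_i$. By Lemma 7.1 and (1),
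$$D(Y_k,Y_{k+1})\le12\lambda\eta+72H(\eta)\gamma=\varepsilon/\lambda .$$
Sum over $k$. □

**Corollary 7.1** *For every family of statistics, the following are equivalent.*

1. *It has a deterministic one-way scheme.*
2. *It has a deterministic insertion-only streaming scheme.*
3. *It has a deterministic, fully mergeable scheme that stores only weighted input items.*

*Proof.* Clearly 3 implies 2, and 2 implies 1. Lemma 4.2(a), Theorem 7.1 and Lemma 3.1 show that 1 implies 3. □

**Corollary 7.2** *Under the assumptions of Corollary 6.1, $f$ also has a deterministic, fully mergeable window scheme that stores only weighted, timestamped input items.*

*Proof.* For multisets $X$ over $\Sigma\times[\Delta]$, let $X_p$ be the multiset of items with timestamp at least $p$. The pseudometric $D^*(X,X')=\max_pD(X_p,X'_p)$ satisfies (1). We bound its entropy $H^*$.

Given $X$ with $|X|\le L$, put $p_0=\Delta$. Let $p_{i+1}$ be the largest $p<p_i$ with $D(X_p,X_{p_i})>\theta$, as long as one exists. This happens at most $K(\theta)$ times. Record $|X|$, the times $p_i$, and the $\theta$-classes of the $X_{p_i}$.

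Each $X_p$ is within $\theta$ of $X_{p_i}$ for the smallest $p_i\ge p$. So two multisets with the same record are within $3\theta$ in $D^*$, and
$$H^*(3\theta)\le(K(\theta)+2)\big(H(\theta)+\lceil\log(\Delta+1)\rceil\big).$$

This is polynomial by Lemmas 4.1 and 4.2. Apply Theorem 7.1 to $D^*$, with error $\varepsilon/2$, in each epoch of length $\Delta$. A window consists of a suffix of one epoch and all items so far of the next. By (1), the two errors add. □

## 8. CONCLUSION

For order-invariant statistics, a deterministic sketch on time-based windows can be replaced by a sample at logarithmic cost. If sketches exist at every accuracy in polynomial space, then independent coins suffice and the sample is mergeable. For functions of $A^TA$ on integer rows, this holds even when the sketches are randomized.

Three questions remain open. Our conversions may take exponential time, and we do not know when this can be avoided. The factor $\log N$ in the error of Theorem 5.1 means that constant-factor approximations are not preserved. Finally, we know of no normal form for general randomized window algorithms, which would have to include hashing.

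# APPENDIX

## A. PROOFS OF THE LOWER BOUNDS

### A.1 Proof of Lemma 4.1

We reduce from INDEX [18]. Take a chain with $K(\eta)$ pairs. Fewer than $1/\eta$ of them have $|x_i'|-|x_i|>\eta L$. Discard those and renumber the remaining $k\le L$ pairs. For each $i$ there is then a multiset $y_i$ with $|x_i'+y_i|\le L$ and
$$\rho\big(f(x_i+y_i),f(x_i'+y_i)\big)>\eta .$$

Alice sets $z_i=x_i$ or $z_i=x_i'$ according to her $i$-th bit, and lets $z_0$ be empty. She gives the items of $z_i-z_{i-1}$ the timestamp $k+1-i$. She runs the algorithm up to time $k$ and sends its state.

To learn bit $i$, Bob advances the clock to $k-i+L\ge k$ and inserts $y_i$. The window now holds exactly $z_i+y_i$, and no window has held more than $L$ items. An answer with error $\eta/2$ determines the bit. So $S\ge(1-h_2(2/3))k\ge k/13$. □

### A.2 Proof of Lemma 4.2

In each case we first split the multisets by size, which costs at most $\lambda+1$ bits.

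(a) Group multisets by Alice's message. If $x$ and $x'$ share a message, Bob gives the same answer for both on every $y$. So $\eta$ is admissible.

(b) For a fixed size, choose a maximal set of $P$ multisets whose $f$-values are pairwise more than $\eta/2$ apart. With $y$ empty, the protocol identifies each of them with probability at least $2/3$. Some choice of the coins identifies at least $2P/3$ of them, so $P\le2^{S+1}$.

Assign every multiset of this size to a chosen one within $\eta/2$. Within a class, the $f$-values are at most $\eta$ apart. By composability, the class has $D$-diameter at most $\eta$.

(c) Group multisets by $A^TA$, whose entries are integers of absolute value at most $LR$. The classes have diameter 0. □

### A.3 Proof of Theorem 4.1

**The statistic.** An item is a triple $(j,s,b)\in[m]\times\mathbb F_q\times\mathbb F_q$, with *point* $(j,s)$ and *label* $b$. A multiset is *aligned* if it has at least two distinct points and all its points lie on one line $s=\alpha+\beta j$. In that case, let
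$$f(x)=\frac1m\,\#\{j:\ x\text{ contains the item }(j,\alpha+\beta j,\alpha)\}.$$
Otherwise let $f(x)=0$.

**The window algorithm.** Split the stream into maximal runs of items with the same point. The algorithm stores:

- the points of the last two runs, and the last timestamp of each;
- the line $\Lambda$ through these two points, which is undefined if they share $j$ or if there are fewer than two runs;
- the last timestamp $t_0$ of an item whose point is off $\Lambda$;
- for each $j$, the last timestamp of an item with that $j$ and label $\alpha(\Lambda)$, among the items from the last reset of $\Lambda$ onward.

Expired timestamps are replaced by a special symbol. This takes $O(m\log(2\Delta)+\log q)$ bits.

Suppose that a new run begins with point $P$, after runs with points $P''$ and then $P'$. If $P\in\Lambda$, the line is kept. Otherwise we reset $\Lambda$ to the line through $P'$ and $P$ and restart the table with the new item. If the new line is defined, it misses $P''$. So $t_0$ becomes the last timestamp of the run of $P''$, or the special symbol if there is no such run.

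The window is aligned exactly when $\Lambda$ is defined, the window meets the second last run, and it excludes $t_0$. If so, we output the number of unexpired table entries divided by $m$. Otherwise we output 0.

In an aligned window, all items from before the last reset belong to a single run. So we miss at most one value of $j$, and the error is at most $1/m$.

**The lower bound.** Choose $\alpha,\beta$ uniformly and independently. Site $j$ holds the items $(j,\alpha+\beta j,b)$ for $b\in T_j$. In distribution $\mu_k$, the set $T_j\subseteq\mathbb F_q$ is uniform subject to $\alpha\in T_j$ for $j\le k$, and subject to $\alpha\notin T_j$ for $j>k$. Then $f=0$ under $\mu_0$ and $f=1$ under $\mu_m$.

Summarize each site and merge the summaries. For some $k$, the probability that the answer exceeds $1/2$ is larger under $\mu_k$ than under $\mu_{k-1}$ by at least $1/(3m)$.

Now let Alice hold a uniform $T\subseteq\mathbb F_q$, let Bob hold a uniform $\alpha$, and let $s\in\mathbb F_q$ be public and uniform. Alice sends the summary of $\{(k,s,b):b\in T\}$. Bob sets $\beta=(s-\alpha)/k$, which is uniform and independent of $\alpha$. He generates the other sites and merges.

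The input has distribution $\mu_k$ given $\alpha\in T$, and $\mu_{k-1}$ otherwise. So Bob decides whether $\alpha\in T$ with probability at least $1/2+1/(6m)$. The INDEX bound gives $\Omega(q/m^2)=\Omega(N/m^3)$ bits. □

## B. PROOFS FOR THE SAMPLING RULE

### B.1 Proof of Lemma 6.1

Let $m=\#Z$. Some family $\mathcal F$, containing at least a $2^{-H(\eta)}$ fraction of the subsets of $Z$, lies in a single $\eta$-class. Let $g(U)$ be the Hamming distance from $U$ to $\mathcal F$.

Since $\Pr[g=0]\ge2^{-H(\eta)}$, the lower tail of McDiarmid's inequality gives $\mathbb Eg\le\sqrt{mH(\eta)/2}$. By the upper tail, with probability at least $1-\delta'/2$,
$$g(U)\le\sqrt{mH(\eta)/2}+\sqrt{m\ln(2/\delta')/2}\le\sqrt{mh}.$$

The complement $\bar U=Z\setminus U$ is also uniform. So, with probability at least $1-\delta'$, there are $V,V'\in\mathcal F$ within Hamming distance $\sqrt{mh}$ of $U$ and $\bar U$ respectively. Consider the sequence
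$$U,\quad U\cap V,\quad V,\quad V',\quad V'\cap\bar U,\quad\bar U,$$
with $C$ added to each term. The middle step stays within a class. Each other step adds or removes a set that is $\eta$-negligible after $C$. By (1), $D(C+U,C+\bar U)\le5\eta$. Adding $U$ to both sides proves the lemma. □

### B.2 Proof of Lemma 6.2

Put $Z_0=Z$. While $m_i=\#Z_i$ exceeds $2K^2h$, construct $Z_{i+1}\subseteq Z_i$ as follows. Start with $C$ empty. As long as some set of at most $\sqrt{hm_i}$ tokens of $Z_i\setminus C$ is not $\eta$-negligible after $C$, add it to $C$. Let $Z_{i+1}$ be the final $C$.

The successive values of $C$ form a chain, so there are at most $K$ additions. Hence $m_{i+1}\le K\sqrt{hm_i}$, that is,
$$\frac{m_{i+1}}{K^2h}\le\sqrt{\frac{m_i}{K^2h}} .$$
Since $m_0\le2^\lambda$, the construction ends after $r\le\lceil\log\lambda\rceil\le\lambda-1$ rounds. Let $Z^*=Z_r$.

Put $U_i=U\cap(Z_i\setminus Z_{i+1})$. Lemma 6.1, applied to $Z_i\setminus Z_{i+1}$ with $C=Z_{i+1}$, shows that $D(Z_i,Z_{i+1}+2U_i)\le5\eta$ with probability at least $1-\delta'$. Add $2U_0+\dots+2U_{i-1}$ to both arguments, take a union bound, and sum over $i<r$. □

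### B.3 Proof of Lemma 6.3

**Few flips are harmless.** We first show that for all $V\subseteq E\subseteq F$,
$$D\big(X,\ (X\setminus E)+2V\big)\le\gamma\cdot\#E.\tag{2}$$
Drop or double the tokens of $E$ in the removal order. When we reach $i_k$, only earlier tokens have changed. So the current multiset is $Y+i_k$ for some $Y\ge X\setminus\{i_1,\dots,i_k\}$. By (1), both $D(Y,Y+i_k)$ and $D(Y+i_k,Y+2i_k)$ are at most $\gamma$. This proves (2).

**Revealing cores.** Fix a core for each subset of $F$. We reveal the coins that define $U$ in steps, starting with $E_1$ empty. At step $t$, the coins on $E_t$ are known. Put
$$c_t=U\cap E_t,\qquad C_t=(F\setminus E_t)^* .$$
Reveal $V_t=U\cap C_t$, and let $\bar V_t=C_t\setminus V_t$. There are three cases.

- If both $V_t$ and $\bar V_t$ are $\eta$-negligible after $c_t$, we *stop*.
- If $V_t$ is not, the step is a *jump*.
- If $V_t$ is but $\bar V_t$ is not, the step is *wasted*.

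Unless we stop, we continue with $E_{t+1}=E_t\cup C_t$, so that $c_{t+1}=c_t+V_t$.

The sets $c_t$ increase and lie in $X$, so there are at most $K$ jumps. Complementing $V_t$ in $C_t$ turns every wasted outcome into a jump. Given the past, a step is therefore wasted with probability at most $1/2$.

If we do not stop within $M$ steps, then at least $M-K\ge3M/4$ of them are wasted. By comparison with $M$ fair coins, this has probability at most $e^{-M/8}\le\delta'$.

**After stopping.** Suppose that we stop at a step $t\le M$. Put $Z=F\setminus E_t$ and $P=X\setminus F$. The coins on $Z\setminus C_t$ have not been examined, so $U'=U\cap(Z\setminus C_t)$ is still uniform. By Lemma 6.2, except with probability $(\lambda-1)\delta'$,
$$D(Z,\ C_t+2U')\le5(\lambda-1)\eta .\tag{3}$$

Now pass through the multisets
$$\begin{aligned}
X&\ \to\ P+2c_t+Z\\
&\ \to\ P+2c_t+2U'+V_t+\bar V_t\\
&\ \to\ P+2c_t+2U'+V_t\\
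&\ \to\ P+2c_t+2U'+2V_t\ =\ P+2U .
\end{aligned}$$

By (2), the first step costs at most $\gamma\cdot2K^2hM=\eta$. By (3) and (1), the second costs at most $5(\lambda-1)\eta$. By the stopping condition, each of the last two costs at most $\eta$. The total is at most $5\lambda\eta$, and the failure probability is at most $\lambda\delta'$. □
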